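\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newcommand{\tr}{\operatorname{trace}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The efficient frontier of multitaper spectral estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abreu and Romero proved that the spectral window of Thomson's multitaper estimator differs from the ideal band-pass kernel, in $L^1$, by at most a logarithm divided by the time-bandwidth product $c=2NW$. We ask how much variance it costs to reduce this error when tapers and weights may be chosen freely. We determine the optimal trade-off for equal, non-negative and real weights, up to $O(1/c)$ and uniformly in $N$ and $W$. Thomson's estimator is optimal among estimators with equal weights and the same variance, but non-negative weights asymptotically reduce its error by about a fifth with no increase in variance. The logarithm can also be removed altogether. Measured in equivalent tapers, the least cost of doing so is asymptotic to $\pi^{-2}\log c$ for real weights and to $\pi^{-2}\log c\,\log\log c$ for non-negative weights. For equal weights it is a fixed fraction of $c$.
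\end{abstract}

\maketitle

\section{Introduction}

Let $I=[-1/2,1/2]$, and let $x(0),\dots,x(N-1)$ be observations of a real, centered, stationary Gaussian process with spectrum $S$. Fix a bandwidth $W$ and write
\[
J=[-W,W],\qquad c=2NW,\qquad L=\frac{\log c}{\pi^2}.
\]
We assume that $0<W\le 1/4$ and $c\ge2$. The constants implicit in $O(\cdot)$ and $\lesssim$ are absolute unless we say otherwise.

Thomson's method \cite{Thomson} estimates $S$ by averaging $K=\lfloor c\rfloor$ tapered periodograms. Its tapers are the leading eigenvectors of the \emph{prolate matrix}
\[
H=\left(\frac{\sin 2\pi W(s-t)}{\pi(s-t)}\right)_{s,t=0}^{N-1},
\]
whose eigenvalues we denote by $1>\lambda_0>\dots>\lambda_{N-1}>0$ \cite{Slepian}. The expectation of the estimator is the convolution of $S$ with a \emph{spectral window}. Abreu and Romero \cite{AR,AR2} proved that this window satisfies
\begin{equation}\label{eq_AR}
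\Big\lVert \frac1K\sum_{k=0}^{K-1}|U_k|^2-\frac1{2W}\one_J\Big\rVert_{L^1(I)}\lesssim\frac{\log N}{K},
\end{equation}
where the Slepian functions $U_k$ are the Fourier transforms of the tapers. Together with a variance of order $1/K$, this is their form of the bias-variance trade-off.

Estimate \eqref{eq_AR} describes one estimator. It leaves open whether the logarithm is forced on every estimator with a comparable variance. We therefore ask: \emph{for a given variance, how close can a spectral window be to the ideal band-pass kernel?}

To make the question precise, call a real symmetric $N\times N$ matrix $A$ \emph{admissible} if $\tr A=c$, and consider the quadratic estimator
\[
\widehat S_A(\xi)=\frac1c\sum_{s,t}A_{st}\,x(s)x(t)\,e^{-2\pi i\xi(s-t)} .
\]
It is a multitaper estimator: the tapers are the eigenvectors of $A$, and the weights, which add up to $1$, are the eigenvalues of $A/c$ \cite{MS,RS}. There are three natural classes.
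\begin{itemize}
\item \emph{Real weights}: all admissible $A$. This includes lag-window estimators.
\item \emph{Non-negative weights}: $A\ge0$. These are the estimators that never return a negative power.
\item \emph{Equal weights}: $A=\frac cKP$, with $P$ an orthogonal projection of rank $K$. This includes Thomson's estimator.
\end{itemize}
We have $\mathbb E\widehat S_A=S*\frac1c\rho_A$, where $\rho_A(\xi)=\sum_{s,t}A_{st}e^{-2\pi i\xi(s-t)}$. Define the \emph{window error} and the \emph{excess variance} by
\[
E(A)=\norm{\rho_A-N\one_J}_{L^1(I)},\qquad V(A)=\tr A^2-c .
\]
For Thomson's estimator, $E(A)/c$ is the left-hand side of \eqref{eq_AR}, and $0\le V(A)<2$. In general, taking suprema over all $\xi$ and all spectra with $0\le S\le1$,
\begin{equation}\label{eq_meaning}
\sup\Big|\mathbb E\widehat S_A-S*\frac{\one_J}{2W}\Big|=\frac{E(A)}{2c},
\qquad
\sup\operatorname{Var}\widehat S_A=\frac2c\Big(1+\frac{V(A)}c\Big).
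\end{equation}
The first identity holds because $\rho_A-N\one_J$ is even and has integral zero. The second follows from the formula for the variance of a Gaussian quadratic form, and the supremum is attained for white noise at $\xi=0$. Thus $\widehat S_A$ has the worst-case variance of $c^2/(c+V(A))\approx c-V(A)$ equally weighted tapers, and a small $V(A)$ counts the tapers that have been given up.

Our main result is expressed through two functions of $\delta\in(0,1]$:
\[
\beta(\delta)=2+\frac{2(1-\delta)}{\delta}\log(1-\delta),\qquad
\nu(\delta)=\log\frac{1-\delta}{\delta}-\frac{\delta+\log(1-\delta)}{\delta^2},
\]
extended by continuity to $\beta(1)=2$ and $\nu(1)=-1$. Differentiation gives
\begin{equation}\label{eq_slope}
\beta'(\delta)=-\delta\,\nu'(\delta)=-2\,\frac{\delta+\log(1-\delta)}{\delta^2}\ge1 .
\end{equation}
So $\beta$ increases from $0$ to $2$, while $\nu$ decreases from $+\infty$ to $-1$. As $\delta\to0$, we have $\beta(\delta)=\delta+O(\delta^2)$ and $\nu(\delta)=\log(1/\delta)+\frac12+O(\delta)$.

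\begin{theorem}[Non-negative weights]\label{th_pos}
Uniformly for $0<\delta\le1$,
\[
\min\big\{E(A): A\text{ admissible},\ A\ge0,\ V(A)\le\nu(\delta)L\big\}=\beta(\delta)L+O(1).
\]
\end{theorem}

The estimator that attains this bound is explicit and has two parts. The first uses the Slepian tapers with weights proportional to $(\lambda_k-1+\delta)_+$. This suppresses leakage, but leaves the window too low inside the band. The second is a smoothed periodogram with a single sine taper, and it fills the deficit.

\begin{theorem}[Equal weights]\label{th_eq}
For every integer $K$ with $c/2\le K\le c$,
\[
\min_{\operatorname{rank}P=K}E\Big(\frac cKP\Big)=\frac{2\log2}{\pi^2}\,\log\frac{c}{c-K+1}+O(1),
\]
where $P$ ranges over real orthogonal projections. Thomson's estimator has $E=2L\log2+O(1)$, and every $P$ of rank $K>c$ has $E(\frac cKP)\ge2L\log2-O(1)$.
\end{theorem}

\begin{theorem}[Real weights]\label{th_real}
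Uniformly for $-1\le v\le1$,
\[
\min\big\{E(A): A\text{ admissible},\ V(A)\le vL\big\}=(1-v)L+O(1).
\]
\end{theorem}

The function $\nu$ vanishes at $\delta\approx0.761$, where $\beta\approx1.100$. Hence, at the variance of Thomson's estimator, the least value of $E/L$ tends to $2\log2\approx1.386$ for equal weights, to about $1.100$ for non-negative weights, and to $1$ for real weights. The classes differ much more when one asks for a bounded window error.

\begin{corollary}[The price of the logarithm]\label{cor}
Fix $E_0$ larger than a suitable absolute constant. For large $c$, the least value of $V(A)$ subject to $E(A)\le E_0$ is
\[
\begin{cases}
L+O(1)&\text{for real weights},\\
L\log L+O(L)&\text{for non-negative weights},\\
\text{of exact order }c&\text{for equal weights}.
\end{cases}
\]
Here the implicit constants may depend on $E_0$.
\end{corollary}

In particular, a non-negative estimator can achieve $O(1/K)$ in \eqref{eq_AR} while its worst-case variance exceeds Thomson's only by a factor $1+O(\log K\log\log K/K)$. No quadratic estimator achieves $o(1/K)$; see Remark \ref{rem_floor}.

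The closest earlier results are upper bounds for particular estimators. Abreu and Romero \cite{AR2} also proved \eqref{eq_AR} for the eigenvalue-weighted estimator $A=H$, which turns out to lie at the endpoint $\delta=1$ of the frontier in Theorem \ref{th_pos}. And\'en and Romero \cite{Anden} treated general sampling domains. The eigenvalue bounds of Karnik, Romberg and Davenport \cite{KRD1} allow one to replace $\log N$ by $\log c$. In \cite{KRD2} the same authors show that dropping $O(\log c\,\log(1/\varepsilon))$ Slepian tapers reduces the fraction of the window outside $J$ to $\varepsilon$. By Theorem \ref{th_eq}, this cannot reduce the leading term of the $L^1$ error unless a power of $c$ tapers is dropped.

Riedel and Sidorenko \cite{RS} optimized over tapers and non-negative weights for a different criterion, the second moment of the window. The truncated linear weights above are the analogue of their parabolic weights. See also \cite{Bronez} for a comparison with Welch's method and \cite{ASC} for bias correction of quadratic estimators. We are not aware of an earlier determination of the optimal $L^1$ trade-off in any of the three classes.

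\section{Proof of the main results}

We identify $I$ with the circle, and write $\TV$ for total variation on it. Schatten (quasi-)norms are denoted by $\norm{\cdot}_{S_p}$, and $Y_+$ is the positive part of a self-adjoint $Y$.

\subsection{Toeplitz matrices}
Let $e_\xi=(e^{2\pi i\xi t})_{t=0}^{N-1}$, so that $\rho_A(\xi)=\langle Ae_\xi,e_\xi\rangle$. For a function $\phi$ on $I$, let $T(\phi)=\int_I\phi(\xi)\,e_\xi e_\xi^*\,d\xi$. Then
\[
H=T(\one_J),\qquad \tr H=c,\qquad \tr AT(\phi)=\int_I\phi\,\rho_A .
\]
The \emph{leakage} of $A$ is
\[
\Lambda(A)=\int_{I\setminus J}\rho_A=\tr A(1-H).
\]
If $A$ is admissible, then $\rho_A-N\one_J$ has integral zero, and so
\begin{equation}\label{eq_EL}
E(A)=2\int_I(\rho_A-N\one_J)_+\ge2\Lambda(A).
\end{equation}
The window $\rho_H$ is the convolution of $\one_J$ with $\sin^2(N\pi\xi)/\sin^2(\pi\xi)$. Therefore
\begin{equation}\label{eq_tail}
|N\one_J(\xi)-\rho_H(\xi)|\le\min\Big\{N,\frac1{2\operatorname{dist}(\xi,\{\pm W\})}\Big\}.
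\end{equation}

We need the trace formula of Landau and Widom \cite{LW} with a bounded remainder that is uniform in the test function.

\begin{lemma}\label{lem_trace}
Let $0<W\le1/4$ and $c=2NW\ge1/2$. If $g$ is Lipschitz on $[0,1]$, $g(0)=g(1)=0$, and $g'$ has total variation at most $1$, then
\[
\tr g(H)=L\int_0^1\frac{g(\lambda)}{\lambda(1-\lambda)}\,d\lambda+O(1).
\]
In particular, with $\eta(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)$,
\begin{equation}\label{eq_entropy}
\tr(H-\tau)_+=(1-\tau)c-L\,\eta(\tau)+O(1),\qquad0\le\tau\le1 .
\end{equation}
\end{lemma}

For $0<\delta\le1$ let
\[
f_\delta(\lambda)=\Big(1-\frac{1-\lambda}\delta\Big)_+,\qquad F_\delta=f_\delta(H).
\]
Note that $0\le F_\delta\le1$ and $F_1=H$. The Lipschitz constant of $f_\delta$ is $1/\delta$, but the variation of the corresponding window does not grow as $\delta\to0$.

\begin{lemma}\label{lem_tv}
$\TV(\rho_{F_\delta})\lesssim N$, uniformly for $0<\delta\le1$.
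\end{lemma}

Both lemmas are proved in the Appendix. The functions $2(1-\lambda)f_\delta(\lambda)$ and $\delta(\lambda-f_\delta(\lambda)^2)$ vanish at $0$ and $1$, and their derivatives have total variation at most $6$. Their integrals against $d\lambda/(\lambda(1-\lambda))$ are $\beta(\delta)$ and $\beta(\delta)+\delta\nu(\delta)$, respectively. Setting $D_\delta=c-\tr F_\delta^2$, Lemma \ref{lem_trace} gives
\begin{equation}\label{eq_two}
2\Lambda(F_\delta)=\beta(\delta)L+O(1),\qquad
\delta D_\delta=\big(\beta(\delta)+\delta\nu(\delta)\big)L+O(1).
\end{equation}

\subsection{Adjusting a window}
The next lemma produces an approximately prescribed window with a small variance.

\begin{lemma}\label{lem_fill}
Let $d$ be a real, even function of bounded variation on $I$. There is a real symmetric matrix $B$, with $B\ge0$ if $d\ge0$, such that
\[
\tr B=\int_Id,\qquad\norm{\rho_B-d}_{L^1}\lesssim\frac{\TV(d)}N,\qquad\tr B^2\le\frac4N\int_Id^2 .
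\]
\end{lemma}

\begin{proof}
Let $h_t=\sqrt{2/(N+1)}\,\sin\frac{\pi(t+1)}{N+1}$ for $0\le t<N$, and $h_t=0$ otherwise. Set $B_{st}=h_s\,T(d)_{st}\,h_t$. Then $\rho_B=d*\kappa$, where $\kappa=|\widehat h|^2$ has integral $1$. Since
\[
\int_I4\sin^2(\pi\xi)\,\kappa(\xi)\,d\xi=\sum_t|h_{t+1}-h_t|^2\lesssim N^{-2},
\]
we have $\int_I|\xi|\kappa(\xi)\,d\xi\lesssim1/N$. The $L^1$ bound now follows from $\norm{d(\cdot-\xi)-d}_{L^1}\le|\xi|\TV(d)$. Finally, $h_t^2\le2/N$ and $\tr T(d)^2\le N\int_Id^2$.
\end{proof}

A bounded excess in $V$ can be traded for a bounded excess in $E$.

\begin{lemma}\label{lem_shrink}
Let $A$ be admissible with $V(A)\le vL+C$, where $v\ge-1$ and $C\ge0$. There is an admissible $A'$, with $A'\ge0$ if $A\ge0$, such that $V(A')\le vL$ and $E(A')\le E(A)+8C$.
\end{lemma}

\begin{proof}
The matrix $2W\cdot\mathrm{Id}$ is admissible, with $E\le2c$ and $V\le-c/2$. Let $\varepsilon=\min\{1,4C/c\}$ and $A'=(1-\varepsilon)A+2W\varepsilon\,\mathrm{Id}$. The bounds follow from the convexity of $E$ and $V$, because $L\le c/4$.
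\end{proof}

\subsection{Proof of Theorem \ref{th_pos}}
Write $F=F_\delta$ and $Z=1-(1-H)/\delta$, so that $F=Z_+$.

\textbf{Step 1} (lower bound). If $A\ge0$ is admissible, then
\[
c-\frac{\Lambda(A)}\delta=\tr AZ\le\tr AF\le\frac12\big(\tr A^2+\tr F^2\big).
\]
By \eqref{eq_EL}, this gives
\begin{equation}\label{eq_dual}
E(A)+\delta V(A)\ge\delta D_\delta .
\end{equation}
If $V(A)\le\nu(\delta)L$, then \eqref{eq_two} yields $E(A)\ge\beta(\delta)L-O(1)$.

\textbf{Step 2} (construction). Let $d=(N-\rho_F)\one_J$. Then $0\le d\le N$, and $\TV(d)\lesssim N$ by Lemma \ref{lem_tv}. Since $1-F\le(1-H)/\delta$, estimate \eqref{eq_tail} gives
\[
\int_Id^2\le2\int_0^\infty\min\Big\{N,\frac1{2\delta r}\Big\}^2dr=\frac{2N}\delta .
\]
Lemma \ref{lem_fill} provides $B\ge0$ with $\norm{\rho_B-d}_{L^1}\lesssim1$ and $\tr B^2\le8/\delta$. Write $\Lambda=\Lambda(F)$. We have
\[
\rho_{F+B}-N\one_J=\rho_F\one_{I\setminus J}+(\rho_B-d),\qquad\tr(F+B)=c+\Lambda .
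\]
The matrix
\[
A_\delta=\theta\,(F+B),\qquad\theta=\frac c{c+\Lambda},
\]
is thus admissible and non-negative, and
\[
E(A_\delta)\le\theta(\Lambda+O(1))+(1-\theta)c\le2\Lambda+O(1).
\]

For the variance, note that $\tr F^2=\tr FZ=\tr F-\Lambda/\delta$. Hence
\[
\tr B=c+\Lambda-\tr F=D_\delta+\Lambda-\Lambda/\delta .
\]
Using $\tr FB\le\tr B$ and then \eqref{eq_two},
\begin{align*}
\tr(F+B)^2&\le c-D_\delta+2\tr B+8/\delta\\
&=c+2\Lambda+(D_\delta-2\Lambda/\delta)+8/\delta\\
&=c+2\Lambda+\nu(\delta)L+O(1/\delta).
\end{align*}
Now $\theta^2(c+2\Lambda)\le c$. Also $\theta^2\nu(\delta)L\le\nu(\delta)L+O(1)$, because $\nu\ge-1$ and $(1-\theta^2)L\le2\Lambda L/c\lesssim1$. So there is an absolute constant $C$ such that, for all $0<\delta\le1$,
\begin{equation}\label{eq_Adelta}
E(A_\delta)\le\beta(\delta)L+C,\qquad V(A_\delta)\le\nu(\delta)L+C/\delta .
\end{equation}

\textbf{Step 3} (meeting the constraint exactly). Suppose that $\beta(\delta)+C/L\le2$, and choose $\delta'$ with $\beta(\delta')=\beta(\delta)+C/L$. By \eqref{eq_slope},
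\[
\nu(\delta)-\nu(\delta')=\int_\delta^{\delta'}\frac{\beta'(t)}t\,dt\ge\frac C{L\delta'} .
\]
Then \eqref{eq_Adelta} gives $V(A_{\delta'})\le\nu(\delta)L$ and $E(A_{\delta'})\le\beta(\delta)L+2C$.

In the remaining case, $2L<\beta(\delta)L+C$. Lemma \ref{lem_shrink}, applied to $A_1$, gives a non-negative admissible matrix with $V\le-L\le\nu(\delta)L$ and $E\le2L+9C\le\beta(\delta)L+10C$. \qed

\subsection{Proof of Theorem \ref{th_real}}
For $\delta=1$ we have $Z=F=H$, so the proof of \eqref{eq_dual} does not use $A\ge0$. By \eqref{eq_two}, $D_1=\Lambda(H)=L+O(1)$. Hence every admissible $A$ satisfies
\begin{equation}\label{eq_real}
E(A)+V(A)\ge L-O(1),
\end{equation}
which is the lower bound.

For the upper bound, let $d=N\one_J-\rho_H$. This function is non-negative on $J$, non-positive off $J$, and has integral zero. Thus $\int_Jd=\frac12\norm d_{L^1}=\Lambda(H)$. Moreover, $\TV(d)\lesssim N$ by Lemma \ref{lem_tv}, and $\int_Id^2\lesssim N$ by \eqref{eq_tail}. Take $B$ from Lemma \ref{lem_fill} and set $A=H+tB$, with $t=(1+v)/2$. Then $A$ is admissible, and
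\begin{align*}
E(A)&\le(1-t)\norm d_{L^1}+O(1)=(1-v)L+O(1),\\
V(A)&=-D_1+2t\int_J\rho_B+t^2\tr B^2=vL+O(1).
\end{align*}
An application of Lemma \ref{lem_shrink} finishes the proof. \qed

\subsection{Localization at the band edges}
We now turn to equal weights. Fix an integer $K$ with $c/2\le K\le c$, and set
\[
m=c-K,\qquad a=\frac W{m+1},\qquad w=Na=\frac c{2(m+1)}\ge\frac12,\qquad L'=\frac{\log w}{\pi^2}.
\]
We will see that the optimal error is created within distance $a$ of the two edges of $J$.

For a self-adjoint matrix $Y$, we have $\tr Y_+=\max_{0\le X\le1}\tr XY$. So $\tr Y_+$ is monotone, subadditive, and Lipschitz for the trace norm. If the $G_j$ are self-adjoint and $\sum_jG_j^2\le1$, then testing with $X=\sum_jG_jX_jG_j$, where $0\le X_j\le1$, gives
\begin{equation}\label{eq_ims}
\tr Y_+\ge\sum_j\tr(G_jYG_j)_+ .
\end{equation}
We let functions on $I$ act on $\ell^2(\mathbb Z)$ as Fourier multipliers. Then $T(\phi)=P_N\phi P_N$, where $P_N$ is the projection onto the coordinates $0,\dots,N-1$.

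Fix a smooth even function $\gamma:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$, with $\gamma(x)^2+\gamma(1-x)^2=1$ on $[0,1]$. For $b\in\{a/2,W\}$ and $0\le\tau\le1$, define
\[
\gamma^b_\pm(\xi)=\gamma\Big(\frac{\xi\mp b}a\Big),\qquad s^b=\one_{[-b,b]}-\tau,\qquad\phi^b_\pm=(\gamma_\pm^b)^2s^b .
\]
The four functions $\phi^b_\pm$ are translates or reflections of one another. Hence
\[
\mu(\tau)=\tr T(\phi^b_\pm)_+
\]
depends neither on $b$ nor on the sign.

\begin{lemma}\label{lem_edge}
Uniformly for $0\le\tau\le1$,
\begin{gather}
\norm{T(\gamma^b_\pm)T(s^b)T(\gamma^b_\pm)-T(\phi^b_\pm)}_{S_1}\lesssim1,\label{eq_loc}\\
2\mu(\tau)=(1-\tau)w-L'\eta(\tau)+O(1).\label{eq_mu}
\end{gather}
\end{lemma}

\begin{proof}
The left-hand side of \eqref{eq_loc} is at most $2\norm{(1-P_N)\gamma^b_\pm P_N}_{S_1}$, and the operator here is a sum of two truncated Hankel operators. By Peller's theorem \cite[Chapter 6]{Peller}, the trace norm of a Hankel operator with symbol $\psi$ is at most a constant times
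\[
\int_I\norm{\psi(\cdot+y)+\psi(\cdot-y)-2\psi}_{L^1}\,\frac{dy}{y^2}.
\]
For $\psi=\gamma^b_\pm$, the $L^1$ norm in the integrand is $\lesssim\min\{y^2/a,a\}$. This proves \eqref{eq_loc}.

Now take $b=a/2$. The function $(\gamma_+^b)^2+(\gamma_-^b)^2$ equals $1$ on $[-b,b]$ and is at most $1$ elsewhere. Thus $s^b\le\phi^b_++\phi^b_-$, and so $\tr T(s^b)_+\le2\mu(\tau)$. Conversely, \eqref{eq_ims} with $G_\pm=T(\gamma^b_\pm)$, together with \eqref{eq_loc}, gives $\tr T(s^b)_+\ge2\mu(\tau)-O(1)$. Finally, $T(\one_{[-b,b]})$ is a prolate matrix with time-bandwidth product $w$, so \eqref{eq_mu} follows from \eqref{eq_entropy}.
\end{proof}

\subsection{Proof of Theorem \ref{th_eq}}
From now on $b=W$, and we drop the superscript. The functions $\gamma_+$ and $\gamma_-$ then have essentially disjoint supports.

\textbf{Step 1} (lower bound). Take $\tau=1/2$ and $\phi=2(\phi_++\phi_-)$. Then $|\phi|\le1$ and $N\int_J\phi=w$. For any orthogonal projection $P$, \eqref{eq_mu} gives
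\[
\tr PT(\phi)\le4\mu(1/2)=w-2L'\log2+O(1).
\]
For $A=\frac cKP$ it follows that
\[
E(A)\ge\int_I\phi\,(N\one_J-\rho_A)\ge w-\frac cK\big(w-2L'\log2+O(1)\big)\ge2L'\log2-O(1),
\]
because $1\le c/K\le2$, $L'\ge-1$ and $(c/K-1)w=mw/K\le1$.

\textbf{Step 2} (reduction of the upper bound). Suppose that $\widetilde P\le P_N$ is a real orthogonal projection of rank at least $K$. Let $\widetilde H$ be the compression of $H$ to its range, and suppose that
\begin{gather}
2W\sup\rho_{\widetilde P}\le K+O(1),\label{eq_flat}\\
\tr(\widetilde H-\tau)_+\ge(1-\tau)K-L'\eta(\tau)-O(1),\qquad0\le\tau\le1.\label{eq_goal}
\end{gather}
Let $P$ project onto $K$ leading eigenvectors of $\widetilde H$, and let $A=\frac cKP$. Then
\begin{equation}\label{eq_fan}
\tr PH=\min_{0\le\tau\le1}\big(K\tau+\tr(\widetilde H-\tau)_+\big)\ge K-L'\log2-O(1).
\end{equation}
Since $\frac mK|L'|\lesssim1$, we get $\Lambda(A)\le L'\log2+O(1)$. Since $\rho_P\le\rho_{\widetilde P}$, \eqref{eq_flat} gives $\int_J(\rho_A-N)_+\lesssim1$. By \eqref{eq_EL}, $E(A)\le2L'\log2+O(1)$, as required.

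If $m<1$, then $\widetilde P=P_N$ satisfies \eqref{eq_flat} and, by \eqref{eq_entropy}, also \eqref{eq_goal}. The resulting $A$ is Thomson's estimator, which therefore has $E=2L\log2+O(1)$. In this case \eqref{eq_entropy} and the identity in \eqref{eq_fan} also show that
\[
\frac c{\lfloor c\rfloor}\sum_{k<\lfloor c\rfloor}(1-\lambda_k)=L\log2+O(1).
\]
By Ky Fan's principle, any projection of rank $K$ has $\Lambda(\frac cKP)\ge\frac cK\sum_{k<K}(1-\lambda_k)$, and this bound increases with $K$. In view of \eqref{eq_EL}, this proves the assertion about ranks larger than $c$.

\textbf{Step 3} (a smooth projection). Let $m\ge1$, $M=\lfloor m/(2W)\rfloor$ and $N'=N-M$. Then
\[
M\le N',\qquad K\le2WN'<K+1,\qquad\tfrac18\le Ma\le\tfrac12 .
\]
We use a variant of the smooth projections of Coifman and Meyer \cite{CM}. Fix a Lipschitz function $\vartheta$ on $[0,1]$ with
\[
\vartheta(0)=0,\qquad\vartheta(1)=\frac\pi2,\qquad\int_0^1\sin2\vartheta=0 .
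\]
For instance, interpolate linearly the values $0,-\frac\pi2,0,\frac\pi2$ at the points $0,\frac14,\frac12,1$. Write $\vartheta_t=\vartheta(t/M)$, and let $(u_t)$ be the standard basis of $\ell^2(\mathbb Z)$. Let $\widetilde P$ be the projection onto the span of the $N'$ orthonormal vectors
\[
u_t\quad(M\le t<N'),\qquad\sin\vartheta_t\,u_t+\cos\vartheta_t\,u_{t+N'}\quad(0\le t<M).
\]
Its rank is $N'\ge K$. Comparing a Riemann sum with its integral,
\begin{equation}\label{eq_rhoP}
\rho_{\widetilde P}(\xi)=N'+\cos(2\pi N'\xi)\sum_{t=0}^{M-1}\sin2\vartheta_t=N'+O(1).
\end{equation}
This gives \eqref{eq_flat}.

\textbf{Step 4} (proof of \eqref{eq_goal}). Let $\gamma_0(\xi)=\gamma\big((|\xi|-W+a)_+/a\big)$. This smooth function is supported in $J$, and $\gamma_0^2+\gamma_+^2+\gamma_-^2$ equals $1$ on $J$ and is at most $1$ elsewhere. We apply \eqref{eq_ims} to $Y=\widetilde H-\tau=\widetilde Ps\widetilde P$, with $G_j=\widetilde P\gamma_j\widetilde P$ for $j\in\{0,+,-\}$.

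Consider first $j=\pm$. The operator $P_N-\widetilde P$ lives on two blocks of $M$ consecutive coordinates, and $\gamma_\pm$ is supported in an interval of length $2a\le1/M$. On the product of such a block and such an interval, the kernel $e^{2\pi it\xi}$ defines an operator of trace norm $O(1)$: translate both sets to the origin and expand the exponential in its Taylor series. Hence $\norm{(P_N-\widetilde P)\gamma_\pm}_{S_1}\lesssim1$. In
\[
G_\pm YG_\pm=\widetilde P\gamma_\pm\widetilde Ps\widetilde P\gamma_\pm\widetilde P
\]
each $\widetilde P$ stands next to a factor $\gamma_\pm$, so it can be replaced by $P_N$ at a bounded cost in trace norm. By \eqref{eq_loc},
\begin{equation}\label{eq_pm}
\tr(G_\pm YG_\pm)_+=\mu(\tau)+O(1).
\end{equation}

Now let $j=0$. The matrix $\widetilde P$ has three non-zero diagonals. Each is a sequence $p$ on $\mathbb Z$ with $\norm{p(\cdot+1)-p}_{\ell^2}^2\lesssim1/M$, by the boundary values of $\vartheta$. For the operator of multiplication by such a sequence,
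\[
\norm{[p,\gamma_0]}_{S_2}^2=\sum_n|\widehat{\gamma_0}(n)|^2\,\norm{p(\cdot+n)-p}_{\ell^2}^2\lesssim\frac1M\int_I|\gamma_0'|^2\lesssim\frac1{Ma}\lesssim1 .
\]
Shifts commute with $\gamma_0$, so $R=(1-\widetilde P)\gamma_0\widetilde P$ satisfies $\norm R_{S_2}\lesssim1$. We have $\gamma_0\widetilde P=G_0+R$, where the two terms have orthogonal ranges, and $\one_{I\setminus J}G_0=-\one_{I\setminus J}R$. Therefore
\begin{align*}
\tr(G_0YG_0)_+&\ge(1-\tau)\norm{G_0}_{S_2}^2-\norm{\one_{I\setminus J}G_0}_{S_2}^2\\
&\ge(1-\tau)\int_I\gamma_0^2\,\rho_{\widetilde P}-2\norm R_{S_2}^2\\
&=(1-\tau)(K-w)+O(1).
\end{align*}
In the last line we used \eqref{eq_rhoP} and $\int_I\gamma_0^2=2W-a$. Adding \eqref{eq_pm} for both signs and using \eqref{eq_mu}, we obtain \eqref{eq_goal}. \qed

\subsection{Proof of Corollary \ref{cor}}
For real weights, use \eqref{eq_real} and Theorem \ref{th_real} with $v=1$.

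For non-negative weights, Theorem \ref{th_pos} with $\delta=1/L$ gives $E=O(1)$ and $V\le L\log L+O(L)$. Conversely, take $\delta=C_0/L$. If $C_0$ is large enough in terms of $E_0$, then Theorem \ref{th_pos} shows that $E\le E_0$ forces $V>\nu(\delta)L=L\log L-O(L)$.

For equal weights, $V=c(c-K)/K$. By Theorem \ref{th_eq}, the choice $K=\lceil c/2\rceil$ allows $E=O(1)$ with $V\le c$. The same theorem shows that, for large $c$, the condition $E\le E_0$ forces $c-K\gtrsim c$, and hence $V\gtrsim c$. \qed

\begin{remark}\label{rem_floor}
Every admissible $A$ has $E(A)>1/9$. Indeed, the Fourier coefficients of $\rho_A$ of order $n\ge N$ vanish, so $E(A)\ge N|\sin2\pi nW|/(\pi n)$ for all such $n$. As $n$ runs from $N$ to $2N$, the angle $2\pi nW$ makes a full turn in steps of at most $\pi/2$. So $|\sin2\pi nW|\ge1/\sqrt2$ for one of these $n$.
\end{remark}

\section{Conclusion}

The logarithm in \eqref{eq_AR} cannot be removed by changing only the tapers, unless a fixed fraction of them is given up. It can be removed by changing the weights as well. For $L\ge1$, the non-negative estimator associated with the matrix $A_{1/L}$ in \eqref{eq_Adelta} satisfies, for all spectra with $0\le S\le1$,
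\[
\Big|\mathbb E\widehat S-S*\frac{\one_J}{2W}\Big|\lesssim\frac1c,\qquad
\operatorname{Var}\widehat S\le\frac2c\Big(1+\frac{L\log L+O(L)}c\Big).
\]
The first bound has the best possible order. Subject to it and to non-negativity, the term $L\log L$ in the second is optimal, including its coefficient.

For a single record, the variance dominates the square of the window error, as observed in \cite{AR}. The window error is systematic, however, and does not decrease when estimates from $n$ independent records are averaged. The worst-case mean squared error for the band average of $S$ is then at most $(2+o(1))/(nc)+O(c^{-2})$ for $A_{1/L}$, as $c\to\infty$. For Thomson's estimator, by \eqref{eq_meaning} and Theorem \ref{th_eq}, it stays above $(L\log2+O(1))^2/c^2$ for every $n$.

We have not tracked the absolute constants in the remainders, and $L$ grows slowly. The theorems therefore do not decide which estimator is preferable at the small values of $c$ that are common in applications.

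\section{Appendix}

\subsection{A commutator lemma}
The following is an elementary instance of the quasi-commutator estimates used by Sobolev \cite{Sobolev}.

\begin{lemma}\label{lem_abs}
Let $A,B$ be self-adjoint operators and $R$ an operator on a Hilbert space, all of norm at most $1$, and let $Y=AR-RB$. Then
\[
\big\lVert\,|A|R-R|B|\,\big\rVert_{S_1}\lesssim\norm Y_{S_{2/3}}^{2/3}+\norm Y_{S_1}.
\]
\end{lemma}

\begin{proof}
We have $|x|=\frac2\pi\int_0^\infty r_y(x)\,dy$, uniformly for $|x|\le1$, where
\[
r_y(x)=\frac{x^2}{x^2+y^2}=1-\frac y{2i}\Big(\frac1{x-iy}-\frac1{x+iy}\Big).
\]
So $r_y(A)R-Rr_y(B)$ is a linear combination, with coefficients of modulus $1/2$, of the two operators
\[
y\big(R(B\pm iy)^{-1}-(A\pm iy)^{-1}R\big)=y\,(A\pm iy)^{-1}Y(B\pm iy)^{-1}.
\]
Let $s_n(Y)$ be the singular values of $Y$. The two expressions show that the $n$-th singular value of each operator is at most $\min\{2,s_n(Y)/y\}\lesssim(s_n(Y)/y)^{2/3}$. We sum over $n$ and integrate over $0<y<1$. For $y\ge1$ we use instead
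\[
r_y(A)R-Rr_y(B)=y^2(A^2+y^2)^{-1}(AY+YB)(B^2+y^2)^{-1},
\]
which has trace norm at most $2\norm Y_{S_1}/y^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_tv}}
Let $X=\operatorname{diag}(0,1,\dots,N-1)$ and $F=F_\delta$. Then $\rho_F'=-2\pi i\,\rho_{[X,F]}$. For any matrix $Y$, the singular value decomposition and Parseval's identity give $\norm{\rho_Y}_{L^1}\le\norm Y_{S_1}$. So it suffices to show that $\norm{[X,F]}_{S_1}\lesssim N$.

The matrix $[X,H]$ has entries $\pi^{-1}\sin2\pi W(s-t)$, and hence rank at most $2$. (Low displacement rank is also the starting point of \cite{KRD1}.) Let
\[
U=2\delta(\delta+1-H)^{-1}-1 .
\]
Then $\norm U\le1$, and by the resolvent identity $[X,U]$ has rank at most $2$. Lemma \ref{lem_abs}, with $A=B=U$ and $R=X/N$, gives $\norm{[X,U_+]}_{S_1}\lesssim N$. A direct computation shows that $F=2-2(1+U_+)^{-1}$. Therefore
\[
[X,F]=2(1+U_+)^{-1}[X,U_+](1+U_+)^{-1},
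\]
and the bound follows. \qed

\subsection{Proof of Lemma \ref{lem_trace}}
For a fixed smooth $g$, a bounded remainder goes back to \cite{LW,Widom}. Very rough $g$ are treated in \cite{KL}, with remainder $o(\log c)$. We follow the localization scheme of \cite{LW}, using Lemma \ref{lem_abs} to obtain uniformity.

For $0\le\tau\le1$, let $g_\tau(\lambda)=(1-\tau)\lambda-(\lambda-\tau)_+$. This function is $1$-Lipschitz and satisfies
\[
0\le g_\tau(\lambda)\le\min\{\lambda,1-\lambda\},\qquad\int_0^1\frac{g_\tau(\lambda)}{\lambda(1-\lambda)}\,d\lambda=\eta(\tau).
\]
Every $g$ as in the lemma equals $-\int g_\tau\,dg'(\tau)$. So it suffices to prove that $\tr g_\tau(H)=L\eta(\tau)+O(1)$ uniformly in $\tau$, which is \eqref{eq_entropy}. This is trivial for $c\le2$, so we assume $c>2$. We write $g=g_\tau$.

\textbf{Step 1} (passage to the line). The non-zero eigenvalues of $H$ are those of the operator on $L^2(J)$ with kernel $\sin N\pi(x-y)/\sin\pi(x-y)$. Replacing the denominator by $\pi(x-y)$ changes the kernel by $r(x-y)\sin N\pi(x-y)$, where $r(x)=1/\sin\pi x-1/(\pi x)$. The function $r$ extends from $[-1/2,1/2]$ to a fixed element of $C_c^\infty(\mathbb R)$. By Fourier inversion, the change has trace norm at most $2W\norm{\widehat r}_{L^1}$. By the Lidskii--Mirsky inequality, it moves the sequence of eigenvalues by $O(1)$ in $\ell^1$.

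Let $\mathcal P_\alpha$ be the projection of $L^2(\mathbb R)$ onto the frequencies larger than $\alpha$. Off the diagonal, its kernel is $\frac i{2\pi}e^{2\pi i\alpha(x-y)}/(x-y)$. Let $\Pi_\alpha$ be its compression to $L^2(0,c)$. After a translation, a dilation and a modulation, we conclude that
\[
\tr g(H)=\tr g(\mathcal K)+O(1),\qquad\mathcal K=\Pi_0-\Pi_1 .
\]

\textbf{Step 2} (three estimates). Write $A\equiv B$ if $\norm{A-B}_{S_{2/3}}\lesssim1$, and $A\approx B$ if $\norm{A-B}_{S_1}\lesssim1$. The first relation implies the second. Let $\chi$ denote multiplication by
\[
\chi(x)=\frac{x^2}{1+x^2}\cdot\frac{(c-x)^2}{1+(c-x)^2},\qquad0<x<c .
\]
We claim that, for distinct $\alpha,\alpha'\in\{0,\frac12,1\}$,
\begin{equation}\label{eq_three}
[\Pi_\alpha,\chi]\equiv0,\qquad\chi\Pi_\alpha\Pi_{\alpha'}\chi\equiv\chi\Pi_{\max\{\alpha,\alpha'\}}\chi,\qquad\mathcal K(1-\chi^2)\approx0 .
\end{equation}

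The first relation holds because $\chi$ is a rational function of degree $4$, so that the commutator has rank at most $4$, and its norm is at most $2$.

For the second, the difference of the two sides is, up to sign, $\chi\mathcal P_\alpha\one_{\mathbb R\setminus(0,c)}\mathcal P_{\alpha'}\chi$. By symmetry it suffices to treat the contribution of $(-\infty,0)$. Let $\omega=2\pi(\alpha-\alpha')$, so that $|\omega|\ge\pi$. Up to a constant and unimodular factors in $x$ and in $y$, this contribution has kernel
\[
\chi(x)\chi(y)\int_0^\infty\frac{e^{i\omega z}\,dz}{(x+z)(y+z)}
=\int_0^\infty\!\!\int_0^\infty\frac{\chi(x)e^{-sx}\,\chi(y)e^{-ty}}{s+t-i\omega}\,ds\,dt .
\]
With $q(s)=(s^{1/2}+s^2)^{1/2}$, this is the composition of the three kernels
\[
\chi(x)e^{-sx}q(s),\qquad\frac1{q(s)\,(s+t-i\omega)\,q(t)},\qquad q(t)e^{-ty}\chi(y).
\]
Each has Hilbert--Schmidt norm $O(1)$, because $\int_0^\infty q^{-2}<\infty$ and
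\[
\int_0^c\chi(x)^2e^{-2sx}\,dx\lesssim\min\{s^{-1},s^{-5}\}.
\]
By H\"older's inequality for Schatten classes, the composition is bounded in $S_{2/3}$.

For the third relation, $(\mathcal P_0-\mathcal P_1)\one_{[j,j+1]}$ has a finite trace norm, independent of $j$, by Taylor expansion of the Fourier kernel. Since $0\le1-\chi^2\lesssim(1+x)^{-2}+(1+c-x)^{-2}$, we can sum over $j$. This proves \eqref{eq_three}.

\textbf{Step 3} (splitting). Let $R_0=(1-\Pi_{1/2})\chi^2$ and $R_1=\Pi_{1/2}\chi^2$. The first two relations in \eqref{eq_three} give
\begin{align*}
\mathcal KR_0&\equiv(\Pi_0-\Pi_{1/2})\chi^2\equiv R_0\Pi_0,&R_1(1-\Pi_0)&\equiv0,\\
\mathcal KR_1&\equiv(\Pi_{1/2}-\Pi_1)\chi^2\equiv R_1(1-\Pi_1),&R_0\Pi_1&\equiv0 .
\end{align*}
The function $g$ is an affine function minus $\frac12|\lambda-\tau|$. So Lemma \ref{lem_abs} and the relations on the left yield
\[
g(\mathcal K)R_0\approx R_0\,g(\Pi_0),\qquad g(\mathcal K)R_1\approx R_1\,g(1-\Pi_1).
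\]
Since $g(\lambda)/(1-\lambda)$ is bounded by $1$, the relations on the right yield $R_1g(\Pi_0)\approx0$ and $R_0g(1-\Pi_1)\approx0$. Since $g(\lambda)/\lambda$ is bounded by $1$, the third relation in \eqref{eq_three} yields $g(\mathcal K)\approx g(\mathcal K)\chi^2$. As $R_0+R_1=\chi^2$, we conclude that
\[
\tr g(\mathcal K)=\tr\chi^2g(\Pi_0)+\tr\chi^2g(1-\Pi_1)+O(1).
\]
Both operators on the right are of trace class, since they differ from $g(\mathcal K)R_0$ and $g(\mathcal K)R_1$ by trace class operators. Their traces are equal: the reflection $x\mapsto c-x$, followed by a modulation, carries $\Pi_0$ to $1-\Pi_1$ and preserves $\chi$.

\textbf{Step 4} (the half-line model). We use the diagonalization of the finite Hilbert transform \cite{KP}. The unitary change of variables $x=c/(1+e^{-u})$ turns $\Pi_0$ into one half of the identity plus principal value convolution with $i/(4\pi\sinh(u/2))$. This is the Fourier multiplier $\sigma(\omega)=1/(1+e^{-2\pi\omega})$, in the angular frequency $\omega$. Hence $g(\Pi_0)$ is convolution with a continuous function whose value at $0$ is
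\[
\frac1{2\pi}\int_{\mathbb R}g(\sigma(\omega))\,d\omega=\frac1{4\pi^2}\int_0^1\frac{g(\lambda)}{\lambda(1-\lambda)}\,d\lambda=\frac{\eta(\tau)}{4\pi^2}.
\]
The trace of a trace class operator with a continuous kernel is the integral of the kernel over the diagonal. Therefore
\[
\tr\chi^2g(\Pi_0)=\frac{\eta(\tau)}{4\pi^2}\int_0^c\frac{c\,\chi(x)^2}{x(c-x)}\,dx=\frac{\eta(\tau)}{4\pi^2}\big(2\log c+O(1)\big).
\]
Together with Steps 1 and 3, this gives $\tr g(H)=L\eta(\tau)+O(1)$. \qed

\begin{thebibliography}{99}

\bibitem{AR} L. D. Abreu, J. L. Romero, \emph{The bias-variance trade-off in Thomson's multitaper estimator}, arXiv:1503.02991 (2015).

\bibitem{AR2} L. D. Abreu, J. L. Romero, \emph{MSE estimates for multitaper spectral estimation and off-grid compressive sensing}, IEEE Trans. Inform. Theory \textbf{63} (2017), 7770--7776.

\bibitem{Anden} J. And\'en, J. L. Romero, \emph{Multitaper estimation on arbitrary domains}, SIAM J. Imaging Sci. \textbf{13} (2020), 1565--1594.

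\bibitem{ASC} L. Astfalck, A. Sykulski, E. Cripps, \emph{Bias correction of quadratic spectral estimators}, arXiv:2410.12386 (2024).

\bibitem{Bronez} T. P. Bronez, \emph{On the performance advantage of multitaper spectral analysis}, IEEE Trans. Signal Process. \textbf{40} (1992), 2941--2946.

\bibitem{CM} R. R. Coifman, Y. Meyer, \emph{Remarques sur l'analyse de Fourier \`a fen\^etre}, C. R. Acad. Sci. Paris S\'er. I Math. \textbf{312} (1991), 259--261.

\bibitem{KRD1} S. Karnik, J. Romberg, M. A. Davenport, \emph{Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences}, Appl. Comput. Harmon. Anal. \textbf{55} (2021), 97--128.

\bibitem{KRD2} S. Karnik, J. Romberg, M. A. Davenport, \emph{Thomson's multitaper method revisited}, IEEE Trans. Inform. Theory \textbf{68} (2022), 4864--4891.

\bibitem{KP} W. Koppelman, J. D. Pincus, \emph{Spectral representations for finite Hilbert transformations}, Math. Z. \textbf{71} (1959), 399--407.

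\bibitem{KL} A. Kulikov, M. Dam Larsen, \emph{Sharp estimates for eigenvalues of localization operators with applications to area laws}, arXiv:2603.23832 (2026).

\bibitem{LW} H. J. Landau, H. Widom, \emph{Eigenvalue distribution of time and frequency limiting}, J. Math. Anal. Appl. \textbf{77} (1980), 469--481.

\bibitem{MS} C. T. Mullis, L. L. Scharf, \emph{Quadratic estimators of the power spectrum}, in Advances in Spectrum Analysis and Array Processing, Vol. I (S. Haykin, ed.), Prentice-Hall, 1991, 1--57.

\bibitem{Peller} V. V. Peller, \emph{Hankel Operators and Their Applications}, Springer, New York, 2003.

\bibitem{RS} K. S. Riedel, A. Sidorenko, \emph{Minimum bias multiple taper spectral estimation}, IEEE Trans. Signal Process. \textbf{43} (1995), 188--195.

\bibitem{Slepian} D. Slepian, \emph{Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case}, Bell Syst. Tech. J. \textbf{57} (1978), 1371--1430.

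\bibitem{Sobolev} A. V. Sobolev, \emph{Functions of self-adjoint operators in ideals of compact operators}, J. Lond. Math. Soc. \textbf{95} (2017), 157--176.

\bibitem{Thomson} D. J. Thomson, \emph{Spectrum estimation and harmonic analysis}, Proc. IEEE \textbf{70} (1982), 1055--1096.

\bibitem{Widom} H. Widom, \emph{On a class of integral operators with discontinuous symbol}, in Toeplitz Centennial, Oper. Theory Adv. Appl. \textbf{4}, Birkh\"auser, Basel, 1982, 477--500.

\end{thebibliography}
\end{document}
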